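# A sharp coupling condition for strong convergence to common solutions of zero point problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity forward–backward algorithm of Cho, Qin and Wang is studied in Hilbert spaces when the step size $\lambda_n$ and the weight $\sigma_n$ of the fixed point step may vanish together with the viscosity weight $\alpha_n$. Strong convergence is proved when $\alpha_n=o(\sigma_n)$ and $\alpha_n\sigma_n=o(\lambda_n^2)$. We also assume the usual upper bounds on the steps, an infinite total viscosity weight, a weak variation condition on $\alpha_n/\lambda_n$, and that the constraint set contains the domain of the multivalued operator. For regular parameter sequences, including power laws, the two conditions are also necessary. They admit steps with $\lambda_n^2=o(\alpha_n)$, for which the forward operator need only be monotone, continuous and of linear growth. If also $\sigma_n=O(\lambda_n)$, strict pseudocontractivity can be relaxed to a property that is necessary among continuous pseudocontractions of linear growth on Euclidean spaces.

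**Keywords:** Fixed point, maximal monotone operator, pseudocontractive mapping, vanishing step size, viscosity approximation.

**MSC(2010):** Primary: 47H09; Secondary: 47H05, 47J25.

## 1. Introduction

Variational inequalities, saddle point problems and equilibrium problems can all be written as an inclusion

$$0\in (A+B)(x) \tag{1.1}$$

with monotone operators $A$ and $B$. Forward–backward splitting treats $A$ by an explicit step and $B$ by its resolvent, both with a step size $\lambda_n$. If the solution must also be a fixed point of a mapping $S$, one adds a step of weight $\sigma_n$ towards $S$. A further step of weight $\alpha_n$ towards a contraction selects one common solution and produces convergence in norm.

For general monotone operators, the weakest lower bound on the step size known to us for such schemes is $\alpha_n=o(\lambda_n^2)$. An explicit step for a merely monotone $A$ calls for the opposite relation $\lambda_n^2=o(\alpha_n)$. We show that, for regular parameters and when the constraint set contains the domain of $B$, the true requirements are

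$$\alpha_n=o(\sigma_n),\qquad \alpha_n\sigma_n=o(\lambda_n^2). \tag{1.2}$$

Weakening the fixed point step therefore permits smaller step sizes. The gain is large enough to remove inverse-strong monotonicity from the theorem of Cho, Qin and Wang [5] without changing their algorithm.

Section 2 contains definitions, earlier results and two lemmas. Section 3 proves the convergence theorem and examines the necessity of its hypotheses. Section 4 treats variational inequalities and equilibrium problems.

## 2. Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $Proj_C$ is the metric projection onto $C$, and $Fix(S)$ is the set of fixed points of $S$.

A mapping $T:C\to H$ is *$\theta$-contractive*, where $\theta\in[0,1)$, if it is $\theta$-Lipschitz. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. It is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if

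$$\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

It has *linear growth* if $\sup_{x\in C}\|Ax\|/(1+\|x\|)<\infty$.

A mapping $S:C\to H$ is *pseudocontractive* if $I-S$ is monotone. It is *$\kappa$-strictly pseudocontractive*, where $\kappa\in[0,1)$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

Equivalently, $I-S$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone. We say that $S$ has *property* (P) if, for every $p\in Fix(S)$ and every bounded sequence $\{u_k\}$ in $C$,

$$\langle u_k-Su_k,u_k-p\rangle\to0\quad\Longrightarrow\quad \|u_k-Su_k\|\to0 .$$

Strict pseudocontractions are Lipschitz and have property (P). The continuous pseudocontraction $Sx=x-x/\|x\|^{1/2}$, $S0=0$, has property (P) and is not Lipschitz.

For a maximal monotone operator $B$ on $H$, we write $Dom(B)$ for its domain and $J_\lambda=(I+\lambda B)^{-1}$ for its resolvent.

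In [5], Cho, Qin and Wang combined the viscosity method of Moudafi [9] with a scheme of Takahashi, Takahashi and Toyoda [13]. Their algorithm is

$$\begin{cases}x_1\in C,\\ y_n=Proj_C\big(\alpha_nTx_n+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Proj_C\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big),\quad\forall n\ge1.\end{cases}\tag{2.1}$$

They proved strong convergence for $\xi$-inverse-strongly monotone $A$ and $\kappa$-strictly pseudocontractive $S$, assuming that

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad 0<a\le\beta_n\le b<1,\quad\kappa\le\gamma_n\le c<1,\quad 0<d\le\lambda_n\le e<2\xi,\tag{2.2}$$

and that $\gamma_{n+1}-\gamma_n\to0$ and $\lambda_{n+1}-\lambda_n\to0$. Difference conditions of this kind can be avoided by the methods of Maingé [8] and of Cegielski, Reich and Zalas [4].

Recently, Sulaver [12] allowed vanishing parameters in schemes that include

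$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)\big((1-\sigma_n)I+\sigma_nS\big)J_{\lambda_n}x_n,$$

where $J_\lambda$ is the resolvent of a monotone bifunction, $S$ is demicontractive and $I-S$ is demiclosed at zero. Strong convergence is obtained there if

$$\alpha_n/\sigma_n\to0,\qquad\alpha_n/\lambda_n^2\to0\tag{2.3}$$

outside a set of indices over which $\alpha_n$ is summable. The exponent $2$ is lowered to $1$ for convex potentials and inverse-strongly monotone fields. For general monotone bifunctions it is shown to be sharp, by an example with $\sigma_n=1$.

For a single inclusion, with no mapping $S$, explicit regularized steps for merely monotone operators go back to Bakushinskii and Polyak [1] and Bruck [2]; see Cai and Zheng [3] for recent rates. Common solutions with a Lipschitz monotone $A$ are usually computed with a second evaluation of $A$ in each step, as in Nadezhkina and Takahashi [10].

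Our aim is to pass from (2.3) to (1.2) for the algorithm (2.1). In the larger range, the basic energy inequality no longer forces the residual of (1.1) to be small. We therefore work with weighted averages of the iterates, as in the ergodic theory of splitting methods [11]. Variation conditions on the regularization parameter, and the possibility of divergence without them, appear for a single evolution equation in Cominetti, Peypouquet and Sorin [6].

We need the Kirszbraun–Valentine theorem (see [7]): a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. We also need two versions of Minty's classical lemma.

**Lemma 2.1.** *Let $D\subset H$ be closed and convex, $A:D\to H$ continuous, monotone and of linear growth, and $B$ maximal monotone with $Dom(B)\subset D$. A point $x\in D$ is a zero of $A+B$ if and only if $\langle m,x-w\rangle\le0$ for all $w\in Dom(B)$ and $m\in(A+B)w$.*

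*Proof.* Necessity follows from monotonicity. For sufficiency, let $t\in(0,1]$ and put $w_t=J_t(x-tAx)$ and $v_t=(x-w_t)/t-Ax\in Bw_t$. Taking $w=w_t$ and $m=Aw_t+v_t$ gives

$$\|x-w_t\|/t\le\|Ax-Aw_t\|.$$

For a fixed pair with $v\in Bw$, we have $\|w_t-w\|\le\|x-tAx-w-tv\|$. Hence $\{w_t\}$ and $\{Aw_t\}$ are bounded, and so $w_t\to x$ as $t\to0$. By continuity of $A$, $(x-w_t)/t\to0$, that is, $v_t\to-Ax$. Since the graph of $B$ is closed, $-Ax\in Bx$. □

**Lemma 2.2.** *Let $S:C\to H$ be a continuous pseudocontraction with property* (P) *and $Fix(S)\neq\emptyset$. A point $x\in C$ is fixed by $S$ if and only if $\langle w-Sw,x-w\rangle\le0$ for all $w\in C$.*

*Proof.* Necessity follows from the monotonicity of $I-S$. Conversely, take $p\in Fix(S)$ and $w=x+t(p-x)$, divide by $t$, and let $t\downarrow0$. This gives $\langle x-Sx,x-p\rangle\le0$. Monotonicity gives equality, and (P) gives $x=Sx$. □

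## 3. Main results

From now on, $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$ and $\lambda_n>0$. Put

$$b_n=1-\beta_n,\qquad\sigma_n=1-\gamma_n,\qquad\tau_n=b_n\alpha_n,$$

and, for $\ell>0$,

$$I_\ell(n)=\{j\ge n:\ \tau_n+\dots+\tau_{j-1}<\ell\},\qquad I(n)=I_1(n).$$

Under restriction (a) below, $I_\ell(n)$ is a finite interval starting at $n$, and $\sum_{j\in I_\ell(n)}\tau_j\to\ell$ as $n\to\infty$.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $S:C\to H$ pseudocontractive, both continuous and of linear growth. Let $T:C\to H$ be $\theta$-contractive and $B$ maximal monotone with $Dom(B)\subset C$. Assume that $\mathcal F=Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset$ and that*

(a) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\tau_n=\infty$;*

(b) *$\alpha_n/\sigma_n\to0$;*

(c) *$\alpha_n\sigma_n/\lambda_n^2\to0$;*

(d) *$\alpha_n/\lambda_n=\rho_n+o(\sqrt{\alpha_n})$ for some $\rho_n\ge0$ with $\sum_{j\in I(n)}|\rho_{j+1}-\rho_j|\to0$.*

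*Assume one of the conditions*

(A1) *$A$ is $\xi$-inverse-strongly monotone and $\sup_n\lambda_n<2\xi$;*

(A2) *$\lambda_n^2/\alpha_n\to0$;*

*and one of the conditions*

(S1) *$S$ is $\kappa$-strictly pseudocontractive, $\gamma_n\ge\kappa$ and $\liminf_n(\gamma_n-\kappa+\beta_n)>0$;*

(S2) *$S$ has property* (P), *$\sigma_n^2/\alpha_n\to0$ and $\sigma_n=O(\lambda_n)$.*

*Then the sequence $\{x_n\}$ generated by* (2.1) *converges strongly to the unique point $q=Proj_{\mathcal F}Tq$. If* (A1) *holds and* (d) *holds with $\rho_n\equiv0$, the assumption $Dom(B)\subset C$ can be omitted.*

*Proof.* Under (A1), the mapping $I-2\xi A$ is nonexpansive, so we may extend $A$ to a $\xi$-inverse-strongly monotone mapping on $H$. This changes neither $\mathcal F$ nor $\{x_n\}$. In all cases Lemma 2.1 now applies, with $D=H$ or $D=C$. Together with Lemma 2.2, it shows that $\mathcal F$ is closed and convex. Hence $q$ exists, is unique, and satisfies

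$$\langle Tq-q,x-q\rangle\le0,\quad\forall x\in\mathcal F.\tag{3.1}$$

Put $N=I-S$ and

$$z_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\quad r_n=x_n-z_n,\quad v_n=y_n-\sigma_nNy_n,\quad g_n=Proj_Cv_n,$$

$$E_n=\|x_n-q\|^2,\quad h_n=\langle Tq-q,x_n-q\rangle,\quad d_n=\langle Ny_n,y_n-q\rangle\ge0 .$$

The letter $K$ denotes constants independent of $n$. Since $x_n\in C$,

$$\|y_n-x_n\|\le\|r_n\|+\alpha_n\|Tx_n-z_n\|.\tag{3.2}$$

Let $w\in Dom(B)$ and $m\in(A+B)w$. Since $r_n/\lambda_n-Ax_n\in Bz_n$ and $m-Aw\in Bw$, the monotonicity of $B$ gives

$$\lambda_n\langle m+Ax_n-Aw,\ x_n-w-r_n\rangle\le\langle r_n,z_n-w\rangle=\tfrac12\big(\|x_n-w\|^2-\|z_n-w\|^2-\|r_n\|^2\big).\tag{3.3}$$

*Step 1. An energy inequality, and boundedness of $\{x_n\}$.* Taking $w=q$ and $m=0$ in (3.3), we get

$$\|z_n-q\|^2\le E_n-\|r_n\|^2-2\lambda_n\langle Ax_n-Aq,x_n-q\rangle+2\lambda_n\langle Ax_n-Aq,r_n\rangle .$$

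Under (A1), the last two terms add up to at most $\frac{\lambda_n}{2\xi}\|r_n\|^2$. Under (A2), they add up to at most $\frac12\|r_n\|^2+2\lambda_n^2\|Ax_n-Aq\|^2$, and $A$ has linear growth. In both cases there is $c\in(0,1)$ such that

$$\|z_n-q\|^2\le E_n-c\|r_n\|^2+o(\alpha_n)(1+E_n).\tag{3.4}$$

In particular, $\|r_n\|$, $\|Tx_n-z_n\|$, $\|y_n-q\|$ and $\|Ny_n\|$ are at most $K\sqrt{1+E_n}$. Next,

$$\|y_n-q\|^2\le\|z_n-q\|^2+2\alpha_n\langle Tx_n-z_n,z_n-q\rangle+\alpha_n^2\|Tx_n-z_n\|^2,$$

where

$$\begin{aligned}\langle Tx_n-z_n,z_n-q\rangle&=\langle Tx_n-x_n,x_n-q\rangle+\langle r_n,x_n-q\rangle-\langle Tx_n-z_n,r_n\rangle\\&\le-(1-\theta)E_n+h_n+K\|r_n\|\sqrt{1+E_n}.\end{aligned}$$

By (3.4) and Young's inequality,

$$\|y_n-q\|^2\le\big(1-2(1-\theta)\alpha_n\big)E_n+2\alpha_nh_n-\tfrac c2\|r_n\|^2+o(\alpha_n)(1+E_n).\tag{3.5}$$

Since $x_{n+1}=\beta_nx_n+b_ng_n$ and $\|g_n-q\|^2\le\|v_n-q\|^2-\|v_n-g_n\|^2$, we have

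$$E_{n+1}\le\beta_nE_n+b_n\big(\|y_n-q\|^2-D_n\big),\tag{3.6}$$

where

$$D_n=2\sigma_nd_n-\sigma_n^2\|Ny_n\|^2+\|v_n-g_n\|^2+\beta_n\|x_n-g_n\|^2 .$$

We claim that, for some $\delta\in(0,c/4]$ and all large $n$,

$$D_n+\tfrac c4\|r_n\|^2\ge\delta\sigma_nd_n-o(\alpha_n)(1+E_n).\tag{3.7}$$

Under (S2), this follows from $\sigma_n^2=o(\alpha_n)$. Under (S1), we have $(1-\kappa)\|Ny_n\|^2\le2d_n$, whence

$$2\sigma_nd_n-\sigma_n^2\|Ny_n\|^2\ge2(\gamma_n-\kappa)\sigma_nd_n\ge0 .\tag{3.8}$$

Choose $\eta\in(0,1)$ such that, for each large $n$, either $\gamma_n-\kappa\ge\eta$ or $\beta_n\ge\eta$. Put $\delta=\frac14\min\{\eta,c/4\}$. If $\gamma_n-\kappa\ge\eta$, then (3.8) gives (3.7). If $\beta_n\ge\eta$, we use $\sigma_nNy_n=y_n-v_n$ and (3.2) to obtain

$$\sigma_n^2\|Ny_n\|^2\le4\big(\|r_n\|^2+\|x_n-g_n\|^2+\|g_n-v_n\|^2\big)+o(\alpha_n)(1+E_n).$$

The left side of (3.7) is then at least $2\sigma_nd_n-(1-\delta)\sigma_n^2\|Ny_n\|^2-o(\alpha_n)(1+E_n)$, and (3.8) again gives (3.7).

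Combining (3.5)–(3.7), we find for large $n$ that

$$E_{n+1}\le\big(1-2(1-\theta)\tau_n\big)E_n+2\tau_nh_n-\delta b_n\big(\|r_n\|^2+\sigma_nd_n\big)+o(\tau_n)(1+E_n).\tag{3.9}$$

Since $2h_n\le\frac{1-\theta}2E_n+K$, this yields $E_{n+1}\le(1-(1-\theta)\tau_n)E_n+K\tau_n$ for large $n$. Thus $\{x_n\}$ is bounded, and so are $\{z_n\}$, $\{y_n\}$, $\{Ax_n\}$, $\{Tx_n\}$ and $\{Ny_n\}$. There is also a constant $K_0$ such that

$$E_{n+1}\le E_n+K_0\tau_n\quad\text{for all large }n.\tag{3.10}$$

*Step 2. Estimates over blocks of indices.* Fix $\ell\in(0,1]$. Let $n_1=1$ and $n_{k+1}=1+\max I_\ell(n_k)$. Write $\sum_{(k)}$ for the sum over $n_k\le n<n_{k+1}$. Then $\ell_k:=\sum_{(k)}\tau_n\to\ell$, and summing (3.9) gives

$$\sum\nolimits_{(k)}b_n\big(\|r_n\|^2+\sigma_nd_n\big)\le K\tag{3.11}$$

with $K$ independent of $k$. By the Cauchy–Schwarz inequality, $\sum_{(k)}b_n|s_n|\|r_n\|\to0$ whenever $s_n=o(\sqrt{\alpha_n})$. In particular, (a) and (d) give

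$$\sum\nolimits_{(k)}\tau_n\|r_n\|\to0,\qquad\sum\nolimits_{(k)}b_n\Big|\frac{\alpha_n}{\lambda_n}-\rho_n\Big|\|r_n\|\to0.\tag{3.12}$$

By (b) and (3.11), $\sum_{(k)}\tau_nd_n\to0$. For each $\varepsilon>0$, property (P) shows that $d_n$ is bounded away from zero on the set of indices with $\|Ny_n\|>\varepsilon$. Hence $\|Ny_n\|\le\varepsilon+K_\varepsilon d_n$ for some constant $K_\varepsilon$ and all $n$. It follows that

$$\sum\nolimits_{(k)}\tau_n\|Ny_n\|\to0.\tag{3.13}$$

We next show that

$$\sum\nolimits_{(k)}b_n\rho_n\sigma_n\|Ny_n\|\to0.\tag{3.14}$$

Under (S2), we have $\rho_n\sigma_n=\alpha_n\sigma_n/\lambda_n+o(\sqrt{\alpha_n})\sigma_n=O(\alpha_n)$, so (3.13) applies. Under (S1), restrictions (c) and (d) give

$$\sigma_n\rho_n^2\le2\sigma_n\alpha_n^2/\lambda_n^2+o(\alpha_n)=o(\alpha_n).$$

The sum in (3.14) is at most

$$\Big(\sum\nolimits_{(k)}b_n\sigma_n\rho_n^2\Big)^{1/2}\Big(\frac2{1-\kappa}\sum\nolimits_{(k)}b_n\sigma_nd_n\Big)^{1/2},$$

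which tends to zero by (3.11). Finally, $(\alpha_n/\lambda_n)^2$ is the product of the ratios in (b) and (c). Therefore $\rho_n\to0$.

*Step 3. The weak cluster points of $\bar x_k=\ell_k^{-1}\sum_{(k)}\tau_nx_n$ lie in $\mathcal F$.* Let $\bar x$ be such a point. Then $\bar x\in C$. For a fixed $w\in C$, the monotonicity of $N$ and (3.2) give

$$\langle Nw,x_n-w\rangle\le\langle Ny_n,y_n-w\rangle+\|Nw\|\|x_n-y_n\|\le K\big(\|Ny_n\|+\|r_n\|+\alpha_n\big).$$

Averaging and using (3.12) and (3.13), we obtain $\langle Nw,\bar x-w\rangle\le0$. By Lemma 2.2, $\bar x\in Fix(S)$.

Now fix $w\in Dom(B)$ and $m\in(A+B)w$. Multiply (3.3) by $\tau_n/\lambda_n$ and use the monotonicity of $A$ to get

$$\tau_n\langle m,x_n-w\rangle\le b_n\frac{\alpha_n}{\lambda_n}\langle r_n,z_n-w\rangle+K\tau_n\|r_n\|.$$

In view of (3.12),

$$\ell_k\langle m,\bar x_k-w\rangle\le\sum\nolimits_{(k)}b_n\rho_n\langle r_n,z_n-w\rangle+o(1).\tag{3.15}$$

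If $\rho_n\equiv0$, the sum on the right vanishes. Otherwise $w\in C$ by assumption, and the nonexpansiveness of $Proj_C$ gives

$$\|g_n-w\|\le\|z_n-w\|+\alpha_n\|Tx_n-z_n\|+\sigma_n\|Ny_n\|.$$

Put $f_n=\|x_n-w\|^2$. Since $f_{n+1}\le\beta_nf_n+b_n\|g_n-w\|^2$, the identity in (3.3) yields

$$2b_n\langle r_n,z_n-w\rangle\le b_n\big(f_n-\|z_n-w\|^2\big)\le f_n-f_{n+1}+K\big(\tau_n+b_n\sigma_n\|Ny_n\|\big).$$

Multiply by $\rho_n\ge 0$ and sum by parts. Since $\{f_n\}$ is bounded and nonnegative,

$$\sum\nolimits_{(k)}b_n\rho_n\langle r_n,z_n-w\rangle\le K\Big(\rho_{n_k}+\sum\nolimits_{(k)}\big(|\rho_{n+1}-\rho_n|+\rho_n\tau_n+b_n\rho_n\sigma_n\|Ny_n\|\big)\Big).$$

The right side tends to zero by (d), (3.14) and $\rho_n\to0$. Thus (3.15) gives $\langle m,\bar x-w\rangle\le0$, and Lemma 2.1 shows that $0\in(A+B)\bar x$.

*Step 4. Strong convergence.* Step 3 and (3.1) imply that

$$\limsup_{k\to\infty}\sum\nolimits_{(k)}\tau_nh_n=\limsup_{k\to\infty}\ell_k\langle Tq-q,\bar x_k-q\rangle\le0 .$$

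By (3.10), for large $k$ and $n_k\le n<n_{k+1}$,

$$E_{n_{k+1}}-K_0\ell_k\le E_n\le E_{n_k}+K_0\ell_k.\tag{3.16}$$

Summing (3.9) over a block and using the first inequality in (3.16), we get

$$\big(1+2(1-\theta)\ell_k\big)E_{n_{k+1}}\le E_{n_k}+2(1-\theta)K_0\ell_k^2+o(1).$$

Hence $\limsup_kE_{n_k}\le K_0\ell$. The second inequality in (3.16) gives $\limsup_nE_n\le2K_0\ell$. Since $K_0$ does not depend on $\ell\in(0,1]$, we conclude that $x_n\to q$. □

**Remark 3.2.** (i) Restriction (d) holds with $\rho_n\equiv0$ whenever $\alpha_n=o(\lambda_n^2)$. In particular, (2.2) implies (a)–(d) and the parameter bounds in (A1) and (S1). Thus Theorem 3.1 contains [5, Theorem 3.1].

(ii) Restriction (d) holds with $\rho_n=\alpha_n/\lambda_n$ if this sequence has bounded variation. Under (b) and (c), it is enough that the sequence be eventually monotone.

(iii) Let $0\le a_n\le\alpha_n$ and $\sum b_n(\alpha_n-a_n)<\infty$. The theorem remains true if $a_n$ replaces $\alpha_n$ in the three fractions in (b)–(d). Indeed, replacing the weights $\tau_n$ by $b_na_n$ in Steps 2 and 3 changes each block sum of a bounded sequence by $o(1)$. This covers the exceptional sets of indices allowed in (2.3).

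We turn to necessity. The next theorem assumes no regularity of the parameters. We identify the Euclidean plane with $\mathbb C$. The second example in the proof uses the operators of [12, Example 5.2], now with an arbitrary relaxation $\sigma_n$.

**Theorem 3.3.** *Assume* (a), *and let $C=H=\mathbb C$.*

(i) *Suppose that* (2.1) *converges to a point of $\mathcal F$ for every $x_1$ whenever $A=0$, $B$ is linear and monotone, $S$ is linear and nonexpansive, and $T$ is constant. Then*

$$\sum_{j\in I(n)}b_j\sigma_j\to\infty,\qquad Z_n:=\sum_{j\in I(n)}b_j\frac{\min\{1,\lambda_j^2\}}{\sigma_j}\to\infty.\tag{3.17}$$

*In particular, $\liminf_n\alpha_n/\sigma_n=\liminf_n\alpha_n\sigma_n/\lambda_n^2=0$.*

(ii) *If the same holds for every linear monotone $A$, then also $\liminf_n\lambda_n^2/\alpha_n=0$ and $\limsup_n\gamma_n=1$.*

*Proof.* In each example below $\mathcal F=\{0\}$, so the hypothesis says that $x_n\to0$.

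(i) Take $A=B=S=0$ and $T\equiv1$. Then $y_j\to0$ and

$$x_{j+1}-x_j=\tau_j(1-x_j)-b_j\sigma_jy_j .$$

Summing over $I(n)$ gives $1+o(1)\le o(1)\sum_{j\in I(n)}b_j\sigma_j$. This proves the first limit.

Next take $A=0$, $Bx=ix$, $Sx=\operatorname{Re}x$ and $T\equiv1$. Then $z_j=x_j/(1+i\lambda_j)$, $|y_j|\le|x_j|+\alpha_j$ and $\operatorname{Im}y_j=(1-\alpha_j)\operatorname{Im}z_j$. Moreover,

$$|x_{j+1}|^2\le\beta_j|x_j|^2+b_j\big(|y_j|^2-\sigma_j(\operatorname{Im}y_j)^2\big)\le|x_j|^2+\tau_j(2|x_j|+\alpha_j)-b_j\sigma_j(\operatorname{Im}y_j)^2 .$$

It follows that

$$\sum_{j\in I(n)}b_j\sigma_j(\operatorname{Im}z_j)^2\to0.\tag{3.18}$$

On the other hand, $\operatorname{Re}(x_{j+1}-x_j)=\tau_j(1-\operatorname{Re}z_j)+b_j\lambda_j\operatorname{Im}z_j$, and so

$$1+o(1)\le\sum_{j\in I(n)}b_j\lambda_j|\operatorname{Im}z_j|.$$

By (3.18) and the Cauchy–Schwarz inequality, the terms with $\lambda_j\le1$ contribute at most $o(1)Z_n^{1/2}$. Since $\lambda_j|z_j|\le|x_j|$ and $\sigma_j\le1$, the other terms contribute at most $o(1)Z_n$. Hence $Z_n\to\infty$. The assertions on lower limits follow because $\sum_{j\in I(n)}b_j\alpha_j\to1$.

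(ii) For $L>0$, take $Ax=2Lix$, $Bx=-Lix$, $S=I$, $T\equiv0$ and $x_1=1$. Then

$$x_{n+1}=\Big(\beta_n+b_n(1-\alpha_n)\frac{1-2iL\lambda_n}{1-iL\lambda_n}\Big)x_n .$$

Taking the real part of the multiplier, we see that $x_n\neq0$ and

$$\frac{|x_{n+1}|}{|x_n|}\ge1-\tau_n+b_n(1-\alpha_n)\varphi_n,\qquad\varphi_n=\frac{L^2\lambda_n^2}{1+L^2\lambda_n^2}\ge\tfrac12\min\{1,L^2\lambda_n^2\}.$$

If $\liminf_n\lambda_n^2/\alpha_n>0$, a large $L$ gives $\varphi_n\ge2\alpha_n$ for large $n$. Then $|x_n|$ is eventually nondecreasing, a contradiction.

If $\limsup_n\gamma_n<1$, take $L=1$. By (3.17), $\sum_{j\in I(n)}b_j\varphi_j\to\infty$. For large $j$,

$$\log\frac{|x_{j+1}|}{|x_j|}\ge\log\big((1-\tau_j)(1+b_j\varphi_j/2)\big)\ge-2\tau_j+\frac{b_j\varphi_j}4 .$$

Summing over consecutive intervals $I(n)$ shows that $\{x_n\}$ is unbounded, again a contradiction. □

By part (ii), as long as the restriction $\gamma_n\le c<1$ of [5] is kept, no parameters satisfying (a) can handle all Lipschitz monotone $A$.

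For arbitrary sequences there remains a gap between (b)–(d) and (3.17). It closes under a mild regularity assumption. Call a positive sequence $\{u_n\}$ *regular* if

$$\sup_n\sum_{j\in I(n)}\big|\log(u_{j+1}/u_j)\big|<\infty .$$

Fix $\kappa\in[0,1)$. Call the parameters *admissible* for a class of mappings $A$ if (2.1) converges strongly to $q=Proj_{\mathcal F}Tq$ for all $H$, $C$ and $x_1$, all $A$ in the class, all $\kappa$-strictly pseudocontractive $S$, all contractive $T$, and all maximal monotone $B$ with $Dom(B)\subset C$ and $\mathcal F\ne\emptyset$.

**Corollary 3.4.** *Assume* (a), *$\gamma_n\ge\kappa$ and $\liminf_n(\gamma_n-\kappa+\beta_n)>0$. Let $\{\alpha_n/\lambda_n\}$ and $\{\sigma_n/\lambda_n\}$ be regular.*

(i) *If $\sup_n\lambda_n<2\xi$, the parameters are admissible for the $\xi$-inverse-strongly monotone mappings if and only if* (b) *and* (c) *hold.*

(ii) *If $\lambda_n^2/\alpha_n$ has a limit in $[0,\infty]$, the parameters are admissible for the continuous monotone mappings of linear growth if and only if* (b), (c) *and* (A2) *hold.*

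*Proof.* Under (b) and (c), $\rho_n=\alpha_n/\lambda_n$ tends to zero. Since

$$|\rho_{j+1}-\rho_j|\le\max\{\rho_j,\rho_{j+1}\}\,|\log(\rho_{j+1}/\rho_j)|,$$

regularity gives (d), and Theorem 3.1 proves sufficiency. Conversely, regularity gives

$$\sum_{j\in I(n)}b_j\sigma_j=\sum_{j\in I(n)}\tau_j\frac{\sigma_j}{\alpha_j}\le K\frac{\sigma_n}{\alpha_n},\qquad Z_n\le\sum_{j\in I(n)}\tau_j\frac{\lambda_j^2}{\alpha_j\sigma_j}\le K\frac{\lambda_n^2}{\alpha_n\sigma_n}.$$

Necessity now follows from Theorem 3.3. □

**Corollary 3.5.** *Let $\beta_n=\beta\in[0,1)$, $\alpha_n=(n+1)^{-a}$, $\lambda_n=\lambda n^{-l}$ and $\sigma_n=\sigma n^{-s}$, where $0<a\le1$, $l,s\ge0$, $0<\lambda<2\xi$ and $0<\sigma<1-\kappa$. These parameters are admissible for the $\xi$-inverse-strongly monotone mappings if and only if*

$$\max\{s,\,2l-s\}<a .$$

*They are admissible for the continuous monotone mappings of linear growth if and only if*

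$$\max\{s,\,2l-s\}<a<2l .$$

*Proof.* The logarithmic increments of the two ratios are $O(1/n)=O(\tau_n)$, so Corollary 3.4 applies. □

For comparison, (2.3) reads $\max\{s,2l\}<a$, which is disjoint from the second region.

The next corollary shows that property (P) cannot be weakened in finite dimensions.

**Corollary 3.6.** *Let $C=H$ be finite-dimensional, and let $S$ be a continuous pseudocontraction of linear growth with $Fix(S)\neq\emptyset$. The following are equivalent.*

(i) *For some choice of parameters,* (2.1) *converges to a point of $\mathcal F$ for every $x_1$, every continuous monotone $A$ of linear growth, every contractive $T$ and every maximal monotone $B$ with $\mathcal F\ne\emptyset$.*

(ii) *$\langle x-Sx,x-p\rangle>0$ whenever $p\in Fix(S)$ and $x\notin Fix(S)$.*

(iii) *$S$ has property* (P).

*Proof.* Compactness and continuity show that (ii) implies (iii). The parameters

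$$\alpha_n=\frac1{n+1},\qquad\lambda_n=\sigma_n=n^{-2/3},\qquad\sup_n\beta_n<1\tag{3.19}$$

satisfy (a)–(d), (A2) and the parameter conditions in (S2). Hence (iii) implies (i).

If (ii) fails, there are $p\in Fix(S)$ and $x\notin Fix(S)$ with $x-Sx\perp x-p$. Take $A=0$, $T\equiv x$ and $x_1=x$, and let $B$ be the normal cone operator of the segment $[p,x]$. Then $J_\lambda=Proj_{[p,x]}$ and $\mathcal F=Fix(S)\cap[p,x]\ni p$. If $x_n-x\perp x-p$, then $z_n=y_n=x$ and

$$x_{n+1}-x=\beta_n(x_n-x)-b_n\sigma_n(x-Sx)\perp x-p .$$

For any parameters, $\{x_n\}$ therefore stays in a hyperplane that meets $[p,x]$ only at $x\notin\mathcal F$. Thus (i) fails. □

**Example 3.7.** Restriction (d) cannot be deleted from Theorem 3.1. Take $C=H=\mathbb C$, $A=0$, $Bx=ix$, $S=I$, $T\equiv1$, $\beta_n=0$ and

$$\lambda_n=\sigma_n=(n+3)^{-1/2},\qquad\omega_n=\sum_{j<n}\arctan\lambda_j,\qquad\alpha_n=(2+\cos\omega_{n+1})\lambda_n^2 .$$

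Then $\mathcal F=\{0\}$, and (a)–(c), (A1) and (S1) hold. Even (d) holds, with $\rho_n\equiv0$, if $o(\sqrt{\alpha_n})$ is replaced by $O(\sqrt{\alpha_n})$. The sequence $u_n=e^{i\omega_n}x_n$ satisfies

$$u_{n+1}=\alpha_ne^{i\omega_{n+1}}+(1-\alpha_n)(1+\lambda_n^2)^{-1/2}u_n=u_n+\alpha_ne^{i\omega_{n+1}}+O(|u_n|/n).$$

If $x_n\to0$, it follows that $\sum_{j=n}^{2n}\alpha_j\cos\omega_{j+1}\to0$. However,

$$\alpha_j\cos\omega_{j+1}=\lambda_j^2\big(\tfrac12+2\cos\omega_{j+1}+\tfrac12\cos2\omega_{j+1}\big),$$

and for $m=1,2$,

$$\lambda_j^2e^{im\omega_{j+1}}=\frac{\lambda_j}{im}\big(e^{im\omega_{j+1}}-e^{im\omega_j}\big)+O(\lambda_j^3).$$

Summation by parts shows that the oscillating terms contribute $O(n^{-1/2})$. The sum therefore tends to $\frac12\log2$, and $\{x_n\}$ does not converge to $0$.

## 4. Applications

Let $I_C$ be the indicator function of $C$. Its subdifferential $\partial I_C$ is the normal cone operator of $C$. It is maximal monotone with domain $C$, and its resolvent is $Proj_C$; see [13]. For $A:C\to H$, the zeros of $A+\partial I_C$ form the set

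$$VI(C,A)=\{x\in C:\ \langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

The following method evaluates $A$ and $S$ once per step. It needs no Lipschitz condition, no line search and no knowledge of any constant of the problem.

**Theorem 4.1.** *Let $A:C\to H$ be monotone and $S:C\to H$ pseudocontractive with property* (P), *both continuous and of linear growth. Let $T:C\to H$ be contractive, and assume that $\mathcal F=Fix(S)\cap VI(C,A)\ne\emptyset$. Then the sequence*

$$\begin{cases}x_1\in C,\\ y_n=Proj_C\Big(\frac1{n+1}Tx_n+\frac n{n+1}Proj_C\big(x_n-n^{-2/3}Ax_n\big)\Big),\\ x_{n+1}=Proj_C\big(y_n-n^{-2/3}(y_n-Sy_n)\big),\quad\forall n\ge1,\end{cases}$$

*converges strongly to $q=Proj_{\mathcal F}Tq$.*

*Proof.* Apply Theorem 3.1 with $B=\partial I_C$, $\beta_n=0$ and the parameters (3.19). □

Next, let $F:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

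(E1) $F(x,x)=0$;

(E2) $F(x,y)+F(y,x)\le0$;

(E3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(E4) $F(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$.

**Lemma 4.2** [13]. *Under* (E1)–(E4), *there is a maximal monotone operator $B_F$ with $Dom(B_F)\subset C$ and $B_F^{-1}(0)=EP(F)$ such that, for $x\in H$ and $\lambda>0$, the point $z=(I+\lambda B_F)^{-1}x$ is the unique element of $C$ satisfying*

$$F(z,y)+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

**Theorem 4.3.** *Let $F$ satisfy* (E1)–(E4), *let $S:C\to H$ be $\kappa$-strictly pseudocontractive and $T:C\to H$ contractive, and assume that $\mathcal F=Fix(S)\cap EP(F)\neq\emptyset$. Let $x_1\in C$, and define $z_n\in C$, $y_n$ and $x_{n+1}$ by*

$$\begin{cases}F(z_n,y)+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=Proj_C\big(\alpha_nTx_n+(1-\alpha_n)z_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Proj_C\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big).\end{cases}$$

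*Assume* (a) *and* (S1), *and let $\{\lambda_n\}$ be bounded. If* (b)–(d) *hold, then $\{x_n\}$ converges strongly to $q=Proj_{\mathcal F}Tq$. If $\{\alpha_n/\lambda_n\}$ and $\{\sigma_n/\lambda_n\}$ are regular, this conclusion holds for all such problems if and only if* (b) *and* (c) *hold.*

*Proof.* The mapping $A=0$ is $\xi$-inverse-strongly monotone for every $\xi>0$, so Theorem 3.1 applies with $B=B_F$. The two examples in Theorem 3.3(i) arise from the bifunctions $F=0$ and $F(x,y)=\langle ix,y-x\rangle$ on $\mathbb C$. The last assertion therefore follows as in Corollary 3.4. □
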